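\documentclass[10pt,reqno]{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\ovs}{\overline{\sigma}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\HS}{\mathrm{HS}}

\begin{document}

\title[Spherical Slices and Integrable Functions]{Limiting Means for Spherical Slices:\\ Integrable Functions and Sharp Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $A$ be an infinite-dimensional closed affine subspace of $l^2$ in which the finitely supported vectors are dense, and let $m_N$ be the codimension of $A\cap\R^N$ in $\R^N$. We prove that the means over $A\cap S^{N-1}(\sqrt N)$ converge to the Gaussian mean on $A$ for all integrable functions of finitely many variables if and only if $m_N=O(\sqrt N)$. For $L^p$ functions with $p>1$ the exact condition is $m_N=o(N)$. We also give necessary and sufficient conditions when the number of variables grows with $N$, and we find the order of the worst-case error for $p>1$.
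\end{abstract}

\maketitle

\section{Introduction}

Peterson and Sengupta \cite{PS2} proved that the mean of $\phi(x_1,\dots,x_k)$ over the slice of $S^{N-1}(\sqrt N)$ by an affine subspace $A\subset l^2$ tends to a Gaussian integral. They assume that $A$ has finite codimension, that $A$ projects onto $\R^k$, that $k$ is fixed, and that $\phi$ is in the Gaussian $L^p$ space for some $p>1$. They also give an example intended to show that $p>1$ is needed.

We show that their theorem is true for $p=1$, and without the projection hypothesis. We then determine how far the other two hypotheses can be relaxed, for infinite-dimensional closed affine subspaces in which the finitely supported vectors are dense. Theorem \ref{T:fixed} gives the exact permissible growth of the codimension; it is different for $p=1$ and for $p>1$. Theorem \ref{T:grow} treats functions of infinitely many variables, conditioned on the first $k_N$ coordinates, and gives necessary and sufficient conditions for every $1\le p\le\infty$. Theorem \ref{T:rate} gives matching upper and lower bounds for the error when $p>1$.

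\subsection{Notation, Definitions, and Background}

We identify $\R^N$ with the span of the first $N$ basis vectors of the real space $l^2$. We write $P_{(k)}x=x_{(k)}=(x_1,\dots,x_k)$, and $P_L$ for the orthogonal projection onto a closed subspace $L$. The Hilbert--Schmidt norm is $\norm{\cdot}_{\HS}$. The letters $K$ and $\kappa$ denote positive constants that may change from line to line.

Call a closed affine subspace $A\subset l^2$ \emph{admissible} if it is infinite-dimensional and the union of the sets $A_N=A\cap\R^N$ is dense in $A$. Density is a normalization, since replacing $A$ by the closure of this union changes no $A_N$. Every $A=Q^{-1}(w)$, with $Q:l^2\to\R^m$ a continuous linear surjection, is admissible. Indeed, $Q$ has a linear right inverse $S$ with values in some $\R^{N_0}$. For $x\in A$ and $N\ge N_0$ the points $x_{(N)}+SQ(x-x_{(N)})$ lie in $A_N$, and they converge to $x$.

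Throughout, $A$ is admissible and $N$ is large. Put
\[
V=A-A,\qquad V_N=V\cap\R^N,\qquad d_N=\dim V_N,\qquad m_N=N-d_N .
\]
Then $P_{V_N}\to P_V$ strongly and $d_N\to\infty$. If $A$ has finite codimension $m$, then $m_N\le m$. Let $z$ and $z_N$ be the points of $A$ and $A_N$ nearest to $0$. For a fixed finitely supported $a\in A$ we have $z=a-P_Va$ and $z_N=a-P_{V_N}a$. Hence
\begin{equation}\label{E:h}
h_N:=z_N-z\ \text{ is orthogonal to }V_N,\qquad h_N\in V,\qquad |h_N|\to0 .
\end{equation}
The slice $A_N\cap S^{N-1}(\sqrt N)$ is the sphere in $A_N$ with center $z_N$ and radius $r_N=(N-|z_N|^2)^{1/2}$. Let $\ovs_N$ be its normalized surface measure, and put
\begin{equation}\label{E:theta}
\theta_N=\frac{r_N^2}{d_N}=1+\frac{m_N-|z_N|^2}{d_N}.
\end{equation}
The \emph{Gaussian measure of $A$} is the probability measure $\mu$ on $\R^\infty$ with characteristic function $\exp(i\la t,z\ra-\frac12|P_Vt|^2)$, for finitely supported $t$.

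Let $T:l^2\to\R^k$ be continuous and linear, and let $\mu_T$ be the possibly degenerate Gaussian measure with mean $Tz$ and covariance $TP_VT^*$. For $T=P_{(k)}$ this is the law of $x_{(k)}$ under $\mu$. Put
\[
E=P_VT^*(\R^k),\qquad n=\dim E\le k .
\]
Let $\gamma$ be the standard Gaussian measure on $E$, and let $\nu_N$ be the law of $P_Ex$ under $\ovs_N$. The map $T$ is injective on $E$, and $TP_V=TP_E$. So $Tx=J(P_Ex)$ for $x\in A$, where $J(u)=Tz+Tu$ is an affine bijection of $E$ onto $T(A)$. Consequently
\begin{equation}\label{E:reduce}
\int\phi(Tx)\,d\ovs_N(x)=\int_E\phi\circ J\,d\nu_N,\qquad
\int\phi\,d\mu_T=\int_E\phi\circ J\,d\gamma .
\end{equation}
Working on $E$ is what makes a projection hypothesis unnecessary. If $n=0$, both integrals equal $\phi(Tz)$, so we assume $n\ge1$. Define
\[
C_N=P_EP_{V_N}|_E,\qquad \Sigma_N=\theta_NC_N,\qquad b_N=P_Eh_N .
\]
The eigenvalues $c_1,\dots,c_n$ of $C_N$ lie in $[0,1]$. They are the squared cosines of the principal angles between $E$ and $V_N$. For the coordinate projection,
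\begin{equation}\label{E:coord}
V_k\subset E\cap V_N\quad\text{and}\quad C_N=I\text{ on }V_k\qquad(T=P_{(k)},\ k\le N).
\end{equation}
We often omit the subscript $N$. Norms $\norm{\cdot}_q$ refer to $\gamma$.

We recall the marginals of a sphere; see \cite{DF}. Let
\[
\chi_j(s)=\frac{s^{j/2-1}e^{-s/2}}{2^{j/2}\Gamma(j/2)}\,1_{\{s>0\}}
\]
be the chi-square density. Let $Y$ consist of $n$ coordinates of a uniform point on the sphere of radius $\sqrt s$ in $\R^d$. Then $Y$ is centered with covariance $(s/d)I$, and
\begin{equation}\label{E:var}
\operatorname{Var}|Y|^2=\frac{2s^2n(d-n)}{d^2(d+2)} .
\end{equation}
If $n<d$, the density of $Y$ relative to the standard Gaussian measure is $R_s(|y|^2)$, where $R_s(t)=0$ for $t\ge s$ and, for $0\le t<s$,
\begin{equation}\label{E:R}
R_s(t)=\frac{\chi_{d-n}(s-t)}{\chi_d(s)}
=\frac{\Gamma(d/2)}{\Gamma(\frac{d-n}2)(s/2)^{n/2}}\Bigl(1-\frac ts\Bigr)^{\frac{d-n-2}2}e^{t/2}.
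\end{equation}
For $j\ge3$ the function $\chi_j$ increases up to $j-2$ and then decreases. By Stirling's formula,
\begin{equation}\label{E:stir}
\chi_j(j+O(1))\sim(4\pi j)^{-1/2}\qquad(j\to\infty).
\end{equation}

Next we compute the density of $\nu_N$. If $Ce=0$ for some $e\ne0$, then $e\perp V_N$, so $\nu_N$ is carried by a hyperplane. If $C$ is invertible, then $W=P_{V_N}C^{-1/2}$ is an isometry of $E$ into $V_N$, with $P_EW=C^{1/2}$ and $P_E|_{V_N}=C^{1/2}W^*$. A uniform point of the slice is $x=z+h+rU$, with $U$ uniform on the unit sphere of $V_N$. Thus
\[
P_Ex=b+C^{1/2}Y,\qquad Y=rW^*U ,
\]
and $Y$ is a spherical marginal as above, with $s=r^2$. In particular $\nu_N$ has mean $b$ and covariance $\Sigma$. It is absolutely continuous with respect to $\gamma$ exactly when $C$ is invertible and $n<d$. In that case $\rho=d\nu_N/d\gamma$ is given by
\begin{equation}\label{E:rho1}
\rho(b+C^{1/2}y)=\frac{R_{r^2}(|y|^2)}{\sqrt{\det C}}\exp\Bigl(\frac{|b+C^{1/2}y|^2-|y|^2}{2}\Bigr).
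\end{equation}
Writing instead $P_Ex=b+\Sigma^{1/2}(Y/\sqrt\theta)$ gives a second formula,
\begin{equation}\label{E:rho2}
\rho=GH,\qquad G=\frac{d\mathcal N(b,\Sigma)}{d\gamma},\qquad H(b+\Sigma^{1/2}y)=R_d(|y|^2).
\end{equation}
By \eqref{E:R} and \eqref{E:stir},
\begin{equation}\label{E:H}
H\le K\sqrt{d/(d-n)}\qquad\text{if }d-n\ge3 .
\end{equation}

Finally, let $\lambda_i=\theta c_i$ be the eigenvalues of $\Sigma$, let $\beta_i$ be the coordinates of $b$ in a corresponding orthonormal eigenbasis, and put
\[
\epsilon=\norm{\Sigma-I}_{\HS}+|b| .
\]
If $q>0$ and all $\alpha_i=q-(q-1)\lambda_i$ are positive, completing the square gives
\[
\int G^q\,d\gamma=\prod_i\lambda_i^{(1-q)/2}\alpha_i^{-1/2}\exp\Bigl(\frac{q(q-1)\beta_i^2}{2\alpha_i}\Bigr).
\]
The logarithm of $\lambda_i^{(1-q)/2}\alpha_i^{-1/2}$ vanishes to second order at $\lambda_i=1$. So if $q>1$ and the $\lambda_i$ lie in a compact subinterval of $(0,q/(q-1))$, then
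\begin{equation}\label{E:Gq}
\log\int G^q\,d\gamma\le K\epsilon^2,
\end{equation}
with $K$ depending only on $q$ and the interval. The case $q=1/2$ reads
\begin{equation}\label{E:hell}
-\log\int\sqrt G\,d\gamma=\sum_i\Bigl[\frac12\log\cosh\Bigl(\frac{\log\lambda_i}2\Bigr)+\frac{\beta_i^2}{4(1+\lambda_i)}\Bigr].
\end{equation}

\subsection{Related literature}

Gaussian limits of spheres go back to Maxwell, Boltzmann and Mehler; see \cite{DF,PS1} for the history. The integral $\int f\,d\mu$ is the Gaussian Radon transform studied by Holmes and Sengupta \cite{HS}. For bounded functions of finitely many variables it was obtained as a limit of spherical means by Sengupta \cite{Sen} for hyperplanes, and by Peterson and Sengupta \cite{PS1} in finite codimension. The closest results to ours are \cite{PS2} and two papers of Alam. In \cite{Al1} he treats $L^p$ functions, $p>1$, on the whole sphere. In \cite{Al2} he removes the projection hypothesis in finite codimension, for bounded continuous functions.

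For the whole sphere, Diaconis and Freedman \cite{DF} proved a total variation bound of order $k/N$ by estimating the density ratio. D\"umbgen, Samworth and Wellner \cite[Corollary 5]{DSW} sharpened their bounds. These density estimates already give the $L^1$ theorem for fixed $k$ when $A=l^2$, and we follow them in studying the density ratio. First-order expansions for one-dimensional marginals of balls are given by Chen and Huang \cite{CH}.

The total variation distance between two Gaussian measures was found up to constants by Devroye, Mehrabian and Reddad \cite{DMR}; see also \cite[Theorem 1.8]{AAL}. Theorem \ref{T:rate} shows that for slices the spherical error and the Gaussian error add, and cannot cancel. Our use of \eqref{E:hell} is modelled on the classical proofs of the Kakutani and Feldman--H\'ajek dichotomies, for which see \cite{Bog}.

\section{Limiting Results}

We first recall the theorem being extended. Each of our three theorems is then followed by its proof and by any lemmas that the proof requires.

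\subsection{Previous Results}

The formula under study is
\begin{equation}\label{E:lim}
\lim_{N\to\infty}\int\phi(Tx)\,d\ovs_N(x)=\int_{\R^k}\phi\,d\mu_T .
\end{equation}
For a $\mu_T$-integrable Borel function $\phi$, the assertion \eqref{E:lim} includes the integrability of $\phi\circ T$ on the slice for large $N$.

\begin{theorem}[{\cite[Theorem 2.3]{PS2}}]\label{T:old}
Let $A$ have finite codimension, let $T=P_{(k)}$, and suppose $T(V)=\R^k$. Then \eqref{E:lim} holds for every Borel function $\phi$ that belongs to $L^p(\mu_T)$ for some $p>1$.
\end{theorem}

The proof in \cite{PS2} estimates the change of covariance and the displacement $b_N$ of the center separately. The displacement costs an exponentially growing factor, which is absorbed by H\"older's inequality. Lemma \ref{L:sup} below estimates the two together, and the factor disappears. We do not use Theorem \ref{T:old}.

\subsection{The Main Result}

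\begin{theorem}\label{T:fixed}
Let $A$ be admissible.
\begin{enumerate}
\item[(a)] Let $T:l^2\to\R^k$ be continuous and linear. If $m_N=O(\sqrt N)$, then \eqref{E:lim} holds for every Borel $\phi\in L^1(\mu_T)$. If $m_N=o(N)$, then \eqref{E:lim} holds for every Borel $\phi\in L^p(\mu_T)$, $1<p\le\infty$.
\item[(b)] Conversely, fix any $k$ with $V_k\ne\{0\}$ and let $T=P_{(k)}$. If \eqref{E:lim} holds for all bounded Borel $\phi$, then $m_N=o(N)$. If it holds for all Borel $\phi\in L^1(\mu_T)$, then $m_N=O(\sqrt N)$.
\end{enumerate}
In particular, if $A$ has finite codimension, then \eqref{E:lim} holds for every $T$ and every $\mu_T$-integrable Borel function.
\end{theorem}

\begin{proof}
(a) Assume $m_N=o(N)$. Then $\theta\to1$. Since $E$ is fixed, $C\to I$ and $b\to0$. By \eqref{E:R}, $R_{r^2}\to1$ uniformly on bounded sets, so $\rho_N\to1$ pointwise by \eqref{E:rho1}. Scheff\'e's lemma gives $\norm{\rho_N-1}_1\to0$.

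Let $1\le p<\infty$, and let $q$ be the conjugate exponent. For $\psi\in L^p(\gamma)$ and bounded $\psi_0$,
\[
\Bigl|\int\psi(\rho_N-1)\,d\gamma\Bigr|\le\norm{\psi_0}_\infty\norm{\rho_N-1}_1+\norm{\psi-\psi_0}_p\bigl(1+\norm{\rho_N}_q\bigr).
\]
In view of \eqref{E:reduce}, it suffices to show that $\norm{\rho_N}_q$ is bounded. For $p>1$ this follows from \eqref{E:rho2}, \eqref{E:H} and \eqref{E:Gq}, because $\epsilon\to0$. For $p=1$ and $m_N=O(\sqrt N)$ it follows from Lemma \ref{L:sup}. The case $p=\infty$ is contained in the case $p=2$.

(b) Take a unit vector $e\in V_k$. The function $\la e,x\ra$ depends only on $x_{(k)}$, and under $\mu$ it is a standard normal variable $Z$. Under $\ovs_N$ it is distributed as $\sqrt{\theta}\,Y_d$, where $Y_d$ is one coordinate of a uniform point on $S^{d-1}(\sqrt d)$. Since $d\to\infty$, the distribution function of $Y_d$ converges uniformly to that of $Z$. Formula \eqref{E:lim} for the indicator of $\{|\la e,x\ra|\le1\}$ therefore gives
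\[
\mathbb P(|Z|\le\theta_N^{-1/2})\to\mathbb P(|Z|\le1).
\]
So $\theta_N\to1$, that is, $m_N=o(N)$.

Now suppose \eqref{E:lim} holds on $L^1(\mu_T)$. We have just shown that $m_N=o(N)$, so for large $N$ the density $\rho_N$ exists and is bounded. The functionals $\psi\mapsto\int\psi\rho_N\,d\gamma$ converge at each $\psi\in L^1(\gamma)$. By the uniform boundedness principle, $\norm{\rho_N}_\infty=O(1)$. By \eqref{E:coord} the equality case of Lemma \ref{L:sup} applies, and it gives $m_N^2/N=O(1)$.
\end{proof}

\begin{lemma}\label{L:sup}
Suppose $m_N=o(N)$. Let $T$ be allowed to depend on $N$, and suppose that $C_N$ is invertible for large $N$ and that $d_N-n\to\infty$. Then
\begin{equation}\label{E:sup}
\log\norm{\rho_N}_\infty\le\frac12\log\frac1{\det C_N}+\frac12\log\frac{d_N}{d_N-n}+(1+o(1))\frac{m_N^2}{4N}+o(1).
\end{equation}
Equality holds in \eqref{E:sup} if $E\cap V_N\ne\{0\}$ for large $N$.
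\end{lemma}

\begin{proof}
For $y\in E$ we have $b+C^{1/2}y=P_E(h+Wy)$. The vector $Wy$ lies in $V_N$ and has length $|y|$, while $h\perp V_N$. Therefore
\begin{equation}\label{E:pyth}
|b+C^{1/2}y|^2\le|h+Wy|^2=|h|^2+|y|^2 .
\end{equation}
(With $h=0$ this is the inequality of \cite[Lemma 2.4]{PS2}.) Put $M=\sup_{t\ge0}R_{r^2}(t)$. By \eqref{E:rho1} and \eqref{E:pyth},
\[
\norm\rho_\infty\le e^{|h|^2/2}(\det C)^{-1/2}M .
\]
If $e$ is a unit vector in $E\cap V_N$, then $Ce=e$ and $\la b,e\ra=\la h,e\ra=0$. At $y=\sqrt t\,e$ the exponential in \eqref{E:rho1} then equals $e^{|b|^2/2}\ge1$. As $\rho$ is continuous when $d-n\ge3$, in this case also
\[
\norm\rho_\infty\ge(\det C)^{-1/2}M .
\]

Since $h\to0$, it remains to estimate $M$. We have $r^2\ge d-O(1)$, so by \eqref{E:stir}
\[
\sup_{t\ge0}\chi_{d-n}(r^2-t)=\chi_{d-n}\bigl(\min(r^2,d-n-2)\bigr)\sim(4\pi(d-n))^{-1/2}.
\]
Also $\chi_d(r^2)=\chi_d(d)\,\theta^{-1}\exp(-\frac d2(\theta-1-\log\theta))$, and $\theta\to1$. Hence
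\[
\log M=\frac12\log\frac d{d-n}+\frac d2(\theta-1-\log\theta)+o(1).
\]
By \eqref{E:theta} the middle term is $(1+o(1))(m_N-|z_N|^2)^2/(4N)$. This equals $(1+o(1))m_N^2/(4N)+o(1)$, because $|z_N|$ is bounded and $m_N=o(N)$.
\end{proof}

In finite codimension, with $T$ fixed, the lemma gives $\norm{\rho_N}_\infty\to1$. Thus the slice mean of any $\phi\ge0$ is at most $1+o(1)$ times its Gaussian mean, uniformly in $\phi$. The class $L^1$ cannot be enlarged: if $\phi\ge0$ is not $\mu_T$-integrable and $m_N=o(N)$, Fatou's lemma shows that its slice means tend to infinity.

\subsection{Functions of Infinitely Many Variables}

The slices are $\mu$-null, so an element $f$ of $L^1(\mu)$ cannot be restricted to them. We integrate its conditional expectations instead. Fix integers $1\le k_N\le N$ with $k_N\to\infty$, and at stage $N$ take $T=P_{(k_N)}$. Let $f_N:\R^{k_N}\to\R$ be a Borel version of the conditional expectation of $f$ under $\mu$ given $x_{(k_N)}$. We say that \emph{the slices recover $L^p(\mu)$} if, for every $f\in L^p(\mu)$ and every choice of versions, $f_N(x_{(k_N)})$ is $\ovs_N$-integrable for large $N$ and
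\[
\lim_{N\to\infty}\int f_N(x_{(k_N)})\,d\ovs_N(x)=\int_{\R^\infty}f\,d\mu .
\]

\begin{theorem}\label{T:grow}
Let $A$ be admissible and $k_N$ as above. Let $c_i$ be the eigenvalues of $C_N$, with $\log0=-\infty$. As $N\to\infty$:
\begin{enumerate}
\item[(a)] The slices recover $L^1(\mu)$ if and only if
\[
\limsup\frac{k_N}N<1,\qquad m_N=O(\sqrt N),\qquad\sum_i|\log c_i|=O(1).
\]
\item[(b)] For any given $1<p\le\infty$, the slices recover $L^p(\mu)$ if and only if
\[
\limsup\frac{k_N}N<1,\qquad m_N=O\Bigl(\frac N{\sqrt{k_N}}\Bigr),\qquad\sum_i(\log c_i)^2=O(1).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Whenever $\rho_N$ exists, put $\hat\rho_N(x)=\rho_N(J^{-1}x_{(k_N)})$. This function is defined $\mu$-almost everywhere, depends only on $x_{(k_N)}$, and has under $\mu$ the distribution that $\rho_N$ has under $\gamma$. By \eqref{E:reduce},
\begin{equation}\label{E:dual}
\int f_N(x_{(k_N)})\,d\ovs_N=\int f\hat\rho_N\,d\mu
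\end{equation}
for all versions $f_N$, provided $f\hat\rho_N\in L^1(\mu)$.

\emph{Sufficiency.} Under either set of conditions, $m_N=o(N)$, the operator $C$ is invertible, and $d-n\ge N-m_N-k_N\ge\kappa N$ for large $N$. So $\rho_N$ exists. In case (a), Lemma \ref{L:sup} shows that $\norm{\rho_N}_\infty$ is bounded.

In case (b) it is enough to take $p<\infty$; let $q$ be its conjugate. The $\lambda_i$ are bounded away from $0$ and are at most $\theta=1+o(1)$. By \eqref{E:theta} and the inequality $1-c_i\le|\log c_i|$,
\[
\epsilon\le\theta\norm{C-I}_{\HS}+\sqrt{k_N}\,|\theta-1|+|h|=O(1).
\]
So $\norm{\rho_N}_q$ is bounded, by \eqref{E:rho2}, \eqref{E:H} and \eqref{E:Gq}.

In both cases the functionals \eqref{E:dual} are uniformly bounded on $L^p(\mu)$. By Theorem \ref{T:fixed}(a) they converge to $\int f\,d\mu$ when $f$ is a bounded Borel function of finitely many coordinates. Such functions are dense, which proves sufficiency.

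\emph{Necessity in {\rm(b)}.} It suffices to assume that the slices recover $L^\infty(\mu)$. A bounded Borel function of $x_{(k)}$ is its own conditional expectation once $k_N\ge k$. Hence $m_N=o(N)$ by Theorem \ref{T:fixed}(b).

Next, $\rho_N$ exists for large $N$. Otherwise, for infinitely many $N$, some Borel set in $\R^{k_N}$ is null for the law of $x_{(k_N)}$ under $\mu$ but not for its law under $\ovs_N$. A multiple of its indicator is then a version of $f_N$ for $f=0$ with slice mean $1$, a contradiction. By \eqref{E:dual}, $\hat\rho_N\to1$ weakly in $L^1(\mu)$. By the Dunford--Pettis theorem the sequence $\hat\rho_N$ is uniformly integrable.

Put $j=d_{k_N}$. Since $m_k=o(k)$, we have $j\sim k_N$. Suppose that $k_N/N\to1$ along a subsequence; then $j/d\to1$ along it. Consider the function $\xi=|P_{V_{k_N}}x_{(k_N)}|^2$. Under $\mu$ it has density $\chi_j\le Kj^{-1/2}$. Under $\ovs_N$, by \eqref{E:var}, its variance is
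\[
\frac{2\theta^2j(d-j)}{d+2}=o(j).
\]
By Chebyshev's inequality there are intervals $I_N$ of length $o(\sqrt j)$ with $\ovs_N(\xi\in I_N)\ge\frac12$. Thus $\int_{\{\xi\in I_N\}}\hat\rho_N\,d\mu\ge\frac12$, while $\mu(\xi\in I_N)\to0$. This contradicts uniform integrability. Therefore $\limsup k_N/N<1$, and \eqref{E:H} gives $\rho_N\le KG$.

By uniform integrability again, there is $L$ such that $\int_{\{\rho_N\le L\}}\rho_N\,d\gamma\ge\frac12$ for all large $N$. Hence
\[
\sqrt K\int\sqrt G\,d\gamma\ge\int\sqrt{\rho_N}\,d\gamma\ge\frac1{2\sqrt L}.
\]
So the sum in \eqref{E:hell} is bounded. Since $\log\cosh u\ge\kappa\min(|u|,u^2)$, it follows that $\sum_i(\log\lambda_i)^2=O(1)$. By \eqref{E:coord}, at least $j\sim k_N$ of the $\lambda_i$ equal $\theta$. Thus $k_N(\log\theta)^2=O(1)$, and \eqref{E:theta} gives $m_N=O(N/\sqrt{k_N})$. Finally,
\[
\sum_i(\log c_i)^2\le2\sum_i(\log\lambda_i)^2+2k_N(\log\theta)^2=O(1).
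\]

\emph{Necessity in {\rm(a)}.} If the slices recover $L^1(\mu)$, they recover $L^\infty(\mu)$, so the conditions in (b) hold. Then Lemma \ref{L:sup} applies, with equality by \eqref{E:coord}, and each $\rho_N$ with $N$ large is bounded. The uniform boundedness principle, applied to \eqref{E:dual}, gives $\norm{\rho_N}_\infty=O(1)$. The three main terms in \eqref{E:sup} are nonnegative, so each is bounded. This gives the remaining two conditions.
\end{proof}

If $A$ has finite codimension $m$, then by \eqref{E:coord} at most $m$ of the $c_i$ differ from $1$. The conditions in (a) and (b) then coincide, and reduce to $\limsup k_N/N<1$ and $\liminf\det C_N>0$.

\subsection{The Size of the Error}

For a given $N$ and $T$, define
\[
\Delta_p=\sup\Bigl\{\Bigl|\int\phi(Tx)\,d\ovs_N-\int\phi\,d\mu_T\Bigr|:\ \phi\text{ bounded Borel},\ \norm\phi_{L^p(\mu_T)}\le1\Bigr\}.
\]
Since $\nu_N$ has compact support, $\Delta_1\ge1$ whenever $n\ge1$. So there is no uniform rate at $p=1$. For all other $p$ the rate is the same.

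\begin{theorem}\label{T:rate}
There are absolute constants $\kappa,d_0>0$, and a constant $K_p$ for each $1<p\le\infty$, with the following property. Let $A$ be admissible, let $T$ be continuous and linear with $n\ge1$, and let $N$ be such that $A_N\neq\emptyset$, $r_N>0$ and $d_N\ge d_0$. Put
\[
\delta=\frac n{d_N}+\norm{\Sigma_N-I}_{\HS}+|b_N| .
\]
Then
\[
\kappa\min(1,\delta)\le\min(1,\Delta_p)\le K_p\min(1,\delta).
\]
\end{theorem}

\begin{proof}
Let $q<\infty$ be conjugate to $p$. If $\rho$ exists, then $\Delta_p=\norm{\rho-1}_q$. In all cases $\Delta_p\ge\Delta$, where $\Delta$ is the total variation norm of $\nu_N-\gamma$. Write $R(y)=R_d(|y|^2)$. By \eqref{E:rho2}, for $s\ge1$,
\begin{equation}\label{E:transfer}
\int|H-1|^sG\,d\gamma=\norm{R-1}_s^s;\qquad\text{in particular}\quad\norm{\rho-G}_1=\norm{R-1}_1 .
\end{equation}

For the upper bound we may assume that $\delta$ is small in terms of $q$. Then $\Sigma$ is invertible and $n<d$, so $\rho$ exists. By Cauchy--Schwarz and \eqref{E:transfer},
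\[
\norm{\rho-G}_q^q\le\Bigl(\int G^{2q-1}\,d\gamma\Bigr)^{1/2}\norm{R-1}_{2q}^q .
\]
The first factor is bounded by \eqref{E:Gq}. Lemmas \ref{L:sphere} and \ref{L:gauss} now give
\begin{equation}\label{E:upper}
\norm{\rho-1}_q\le\norm{\rho-G}_q+\norm{G-1}_q\le K_q\delta .
\end{equation}

We prove $\Delta\ge\kappa\min(1,\delta)$ in three steps.

First suppose $\delta\le\delta_0$, where $\delta_0\le1$ is a sufficiently small absolute constant. Put $D=\norm{\rho-1}_2$. Integrate $\rho-1$ against $\la u,x\ra$, and against $\la Bx,x\ra-\operatorname{tr}B$ with $B$ symmetric. These functions have $L^2(\gamma)$ norms $|u|$ and $\sqrt2\norm B_{\HS}$. Since $\nu_N$ has mean $b$ and covariance $\Sigma$, we get
\[
|b|\le D,\qquad\norm{\Sigma+b\otimes b-I}_{\HS}\le\sqrt2D .
\]
As $|b|\le1$, this gives $\epsilon\le4D$. By \eqref{E:transfer} and the two lemmas,
\[
\kappa\frac nd\le\norm{\rho-G}_1\le D+K\epsilon\le K'D .
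\]
Hence $D\ge\kappa\delta$. H\"older's inequality gives, for any function $g$,
\begin{equation}\label{E:holder}
\norm g_2^3\le\norm g_1\norm g_4^2 .
\end{equation}
Applying this to $\rho-1$, and using \eqref{E:upper} with $q=4$, we obtain $\Delta\ge\kappa\delta$.

Next suppose $\delta>\delta_0$ and $n/d\le\eta$, where $\eta\le\delta_0/2$ is a second absolute constant. Then $\epsilon\ge\delta_0/2$. If $C$ is singular, then $\Delta=2$. Otherwise the two lemmas give
\[
\Delta\ge\norm{G-1}_1-\norm{R-1}_1\ge\kappa\delta_0^2-K\eta .
\]
Fix $\eta$ so small that the right side is positive. The lower bound is now proved whenever $n/d\le\eta$.

Finally suppose $n/d>\eta$ and $d\ge d_0:=1/\eta$. Choose a subspace $E'\subset E$ of dimension $\lfloor\eta d\rfloor\ge\eta d/2$. It is the space associated with the map $T'$ that lists the coordinates of $P_{E'}x$ in an orthonormal basis. Projection onto $E'$ sends $\nu_N$ and $\gamma$ to the corresponding measures for $T'$, and does not increase total variation. The case already proved gives $\Delta\ge\kappa\eta/2$.
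\end{proof}

\begin{lemma}\label{L:sphere}
Let $1\le q<\infty$ and $R(y)=R_d(|y|^2)$. If $n/d$ is sufficiently small in terms of $q$, then
\[
\kappa\,n/d\le\norm{R-1}_1\le\norm{R-1}_q\le K_q\,n/d,
\]
with $\kappa$ absolute.
\end{lemma}

\begin{proof}
We may assume $n/d\le1/8$. Then $j=d-n$ satisfies $j-2\ge d/4\ge2$. Put
\[
t=|y|^2,\qquad F=\frac{\chi_j(d-t)}{\chi_j(j-2)}\in[0,1],\qquad v=\frac{n+2-t}{j-2}.
\]
For $v>-1$ we have $F=\exp(-\frac{j-2}2(v-\log(1+v)))$. If $v\ge-\frac12$, then $v-\log(1+v)\le v^2$, so $1-F\le(j-2)v^2/2$. If $v<-\frac12$, then $1-F\le1\le2(j-2)v^2$. In both cases
\[
0\le1-F\le8(n+2-t)^2/d .
\]
Under $\gamma$, the variable $t-n$ is a sum of $n$ independent centered $\chi^2_1$ variables, so $\norm{t-n}_{2q}\le K_q\sqrt n$. Therefore $\norm{1-F}_q\le K_qn/d$. Since $R=F/\int F\,d\gamma$, and $\int F\,d\gamma\ge\frac12$ for small $n/d$, the upper bound follows.

By \eqref{E:var} with $s=d$,
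\[
\int(t-n)^2(1-R)\,d\gamma=2n-\frac{2n(d-n)}{d+2}=\frac{2n(n+2)}{d+2}\ge\frac{2n^2}d .
\]
As $\norm{(t-n)^2}_2\le Kn$, we get $\norm{R-1}_2\ge\kappa n/d$. Now use \eqref{E:holder} and the upper bound for $q=4$.
\end{proof}

\begin{lemma}\label{L:gauss}
Let $\Sigma$ be invertible. Then $\norm{G-1}_1\ge\kappa\min(1,\epsilon^2)$ with $\kappa$ absolute. If $1\le q<\infty$ and $\epsilon$ is sufficiently small in terms of $q$, then $\norm{G-1}_q\le K_q\epsilon$.
\end{lemma}

\begin{proof}
The sum in \eqref{E:hell} is at least $\kappa$ if some $\lambda_i\notin[\frac12,2]$, and at least $\kappa\epsilon^2$ otherwise. The first assertion follows, since
\[
\norm{G-1}_1\ge\int(\sqrt G-1)^2\,d\gamma=2-2\int\sqrt G\,d\gamma .
\]
In an eigenbasis of $\Sigma$,
\[
\log G=\sum_i\Bigl[\frac{1-\lambda_i^{-1}}2(x_i^2-1)+\frac{\beta_ix_i}{\lambda_i}\Bigr]+\frac12\sum_i\Bigl[1-\frac1{\lambda_i}-\log\lambda_i-\frac{\beta_i^2}{\lambda_i}\Bigr].
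\]
For small $\epsilon$ the first sum has $L^2$ norm at most $K\epsilon$, and the second is $O(\epsilon^2)$. By Gaussian hypercontractivity, a polynomial $g$ of degree at most two satisfies $\norm g_s\le(s-1)\norm g_2$ for $s\ge2$; see \cite[Chapter 5]{Jan}. So $\norm{\log G}_{2q}\le K_q\epsilon$. Also $\norm G_{2q}\le K_q$ by \eqref{E:Gq}. The inequality $|G-1|\le(1+G)|\log G|$ and Cauchy--Schwarz complete the proof.
\end{proof}

\subsection{Examples}

The example at the end of \cite{PS2} is the function $e^{x^2/2}/(1+x^2)$. It is integrable for the standard Gaussian measure but for none of its nontrivial translates. Pure translations, however, do not arise from slicing. For $e\in E$, \eqref{E:h} gives $\la b,e\ra=\la h,e-P_{V_N}e\ra$, and hence
\begin{equation}\label{E:shift}
\la b,e\ra^2\le|h|^2\la(I-C)e,e\ra .
\end{equation}
The center can move only in directions in which $C$ contracts. This is why the example does not obstruct Theorem \ref{T:fixed}.

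The hypothesis $p>1$ does become essential in large codimension. Let $A=\{x:x_i=0\text{ for all }i\in\Lambda\}$, where $\Lambda$ is a set of positive integers with infinite complement. Then $m_N=|\Lambda\cap[1,N]|$, and $C_N=I$ for the coordinate projections with $k\le N$. If $\Lambda$ is the set of squares, then \eqref{E:lim} holds for all integrable $\phi$. If $\Lambda$ is the set of primes, then $m_N\sim N/\log N$. In that case \eqref{E:lim} holds on every $L^p$ with $p>1$, but fails for some integrable function of $x_1$ alone. For $p>1$ these slices recover $L^p(\mu)$ exactly when $k_N=O((\log N)^2)$.

Lastly, let $A=\{x:\la u,x\ra=w\}$, where $u$ is a unit vector with infinitely many nonzero entries. Put $\tau_k=\sum_{i>k}u_i^2$, and take $T=P_{(k)}$ with $k\le N$ and $\tau_k\le\frac12$. Then
\[
TP_VT^*=I-u_{(k)}\otimes u_{(k)},\qquad TP_{V_N}T^*=I-\frac{u_{(k)}\otimes u_{(k)}}{1-\tau_N}.
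\]
The first matrix is invertible, so $n=k$, and $\det C_N$ is the ratio of the second determinant to the first. By \eqref{E:coord}, $k-1$ eigenvalues of $C_N$ equal $1$. The remaining one is
\[
c=\frac{1-\tau_N/\tau_k}{1-\tau_N}.
\]
By Theorem \ref{T:grow}, for any $1\le p\le\infty$ the slices recover $L^p(\mu)$ if and only if
\[
\limsup k_N/N<1\qquad\text{and}\qquad\limsup\tau_N/\tau_{k_N}<1 .
\]
When $\tau_k\sim1/\log k$, this says that $k_N\le N^{1-\eta}$ for some $\eta>0$ and all large $N$. So a single linear constraint can rule out a number of variables proportional to $N$.

For the error, note that $1-c$ lies between $\tau_N/(2\tau_k)$ and $\tau_N/\tau_k$. Also $|h|^2=w^2\tau_N/(1-\tau_N)\le w^2\tau_N/\tau_k$, so $|b|\le|w|\tau_N/\tau_k$ by \eqref{E:shift}. Moreover $\norm{\Sigma-C}_{\HS}\le\sqrt k\,(1+2w^2)/(N-1)$. Theorem \ref{T:rate} therefore gives, for $p>1$ and large $N$,
\[
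\min(1,\Delta_p)\asymp\frac kN+\frac{\tau_N}{\tau_k},
\]
with constants depending only on $p$ and $w$.

\end{document}
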